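\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal A}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\mathsf T}

\title{\textbf{Nonadditivity of sandwiched generalized amplitude-damping
channels below R\'enyi order one half and its exact exponent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized amplitude-damping channel (GADC) sandwiched by a diagonal
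operator has multiplicative maximum output norms at all orders $\alpha\geq1$.
We ask whether the orientation of the sandwich can affect additivity,
and show that it does at every order $0<\alpha<1/2$.
For a family of non-diagonal sandwiches, normalized to be qubit channels,
the minimum output R\'enyi entropy $S$ tends to zero with the damping,
while its regularization has exact order $S^{\kappa}$ with
$\kappa=(3-4\alpha)/(2-2\alpha)>1$.
For diagonal sandwiches, the regularization stays within an
$\alpha$-dependent factor of $S$.
The exponent $\kappa$ is extremal: tensoring any qubit channel with any
partner raises the partner's minimum output entropy by at least
$c_\alpha S^\kappa$.
The main tool is a compression inequality for Schatten quasi-norms.
For a fixed number $n$ of uses, the smallest limiting ratio of the $n$-copy
entropy to $S$, over qubit channels with $S\to0$, is $n^{2\alpha}$.
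In particular, at each order $0<\alpha<1/2$, two copies of an explicit
qubit channel violate additivity.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

For $0<\alpha<1$, the minimum output R\'enyi entropy of a channel $\Phi$
and its regularization are
\begin{align}
 S_\alpha(\Phi)=\min_\rho\frac{\log\Tr\Phi(\rho)^\alpha}{1-\alpha},
 \qquad
 S_\alpha^\infty(\Phi)=\lim_{n\to\infty}\frac{S_\alpha(\Phi^{\otimes n})}{n}
 =\inf_n\frac{S_\alpha(\Phi^{\otimes n})}{n}.
 \label{eq:entropy}
\end{align}
Entangled inputs can make $S_\alpha$ strictly subadditive.
Cubitt, Harrow, Leung, Montanaro, and Winter~\cite{CHLMW} showed this
near $\alpha=0$. Their explicit pair of channels, with input dimension four
and output dimension three, has been certified up to order $1/22$~\cite{KG}.
Violations are now known at every positive order, through
constructions in large dimensions~\cite{LLNW,ZZCW,ZCW}.
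Qubit channels, by which we mean channels with qubit input and output,
behave better. At the von Neumann point, each of them is additive
with every partner~\cite{Wu,AF,ZW}.

The generalized amplitude-damping channel (GADC) $\cA_{\gamma,N}$ is the
qubit channel that describes thermal relaxation, with damping probability
$\gamma$ and equilibrium occupation $N$.
Building on Tang, Zhu, Bai, and Wang~\cite{TZBW}, Fang~\cite{Fang}
determined its classical capacity and strong-converse exponent.
The central result of~\cite{Fang} concerns the sandwiched map
$(\cA_{\gamma,N})_H=H\cA_{\gamma,N}(\cdot)H$.
If $H\geq0$ is diagonal and $\alpha\geq1$, its maximum output
$\alpha$-norm is multiplicative with every completely positive map.
Only diagonal operators are needed for the coding problem.
This raises a question: is diagonality merely convenient, or can the
orientation of $H$ change the additivity properties of the map?

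In this work, we show that the orientation matters at every order
$0<\alpha<1/2$, and we find the exact exponent of the effect.
For $H>0$, normalize the sandwiched map to a qubit channel:
\begin{align}
 \cA_{\gamma,N}^H(\rho)=H\cA_{\gamma,N}(K\rho K)H,
 \qquad K=\big[\cA_{\gamma,N}^\dagger(H^2)\big]^{-1/2}.
 \label{eq:normalized}
\end{align}
When $H$ is diagonal, this is again a GADC (Section~\ref{sec:prelim}).
To rotate the sandwich, put $f_0=(\cos\theta,\sin\theta)^\tp$ and
$f_1=(-\sin\theta,\cos\theta)^\tp$, and define, for $0<\gamma<1$,
\begin{align}
 \Phi_\gamma=\cA_{\gamma,N}^{H},
 \qquad H=\ketbra{f_0}{f_0}+\sqrt\gamma\,\ketbra{f_1}{f_1}.
 \label{eq:family}
\end{align}

\begin{theorem}[Regularization exponent]
\label{thm:main}
Fix $0<\alpha<1/2$ and let
\begin{align}
 \kappa=\frac{3-4\alpha}{2-2\alpha}\in(1,3/2).
\end{align}
There is $c_\alpha>0$, depending only on $\alpha$, such that the
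following statements hold.
\begin{enumerate}
\item[(i)] For every qubit channel $\Phi$ and every finite-dimensional
channel $\Psi$,
\begin{align}
 S_\alpha(\Phi\otimes\Psi)\geq S_\alpha(\Psi)+c_\alpha S_\alpha(\Phi)^\kappa.
 \label{eq:universal}
\end{align}
In particular, $S_\alpha^\infty(\Phi)\geq c_\alpha S_\alpha(\Phi)^\kappa$.
\item[(ii)] If $\Phi=\cA_{\gamma,N}^H$ with $\gamma,N\in[0,1]$ and
diagonal $H>0$, then~\eqref{eq:universal} holds with exponent one.
In particular,
$c_\alpha S_\alpha(\Phi)\leq S_\alpha^\infty(\Phi)\leq S_\alpha(\Phi)$.
\item[(iii)] For every fixed $0<N<1$ and $0<\theta<\pi/2$, as $\gamma\to0^+$,
\begin{align}
 S_\alpha(\Phi_\gamma)=\Theta(\gamma^{2\alpha}),
 \qquad
 S_\alpha^\infty(\Phi_\gamma)=\Theta(\gamma^{2\alpha\kappa}).
 \label{eq:scaling}
\end{align}
Hence $\kappa$ cannot be replaced by a smaller exponent
in~\eqref{eq:universal}.
\end{enumerate}
\end{theorem}

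Thus any fixed angle $0<\theta<\pi/2$, however small, makes
$S_\alpha^\infty/S_\alpha$ tend to zero, and at the fastest rate
that qubit channels allow. For a fixed number of uses, we also obtain the
sharp constant.

\begin{theorem}[Fixed number of uses]
\label{thm:fixed}
Fix $0<\alpha<1/2$ and a positive integer $n$.
For $N=1/2$ and $\theta=\pi/4$,
\begin{align}
 \lim_{\gamma\to0^+}
 \frac{S_\alpha(\Phi_\gamma^{\otimes n})}{S_\alpha(\Phi_\gamma)}=n^{2\alpha}.
 \label{eq:fixed}
\end{align}
Along every sequence of qubit channels with $0<S_\alpha(\Phi)\to0$,
the lower limit of $S_\alpha(\Phi^{\otimes n})/S_\alpha(\Phi)$
is at least $n^{2\alpha}$.
\end{theorem}

Taking $n=2$ gives a violation in the smallest possible input and output
dimensions. Example~\ref{ex:bell} gives an instance that can be checked
by hand. The violation does not extend to $\alpha=1/2$, where all qubit
channels are additive (Appendix~\ref{app:half}).
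It also occurs without the input normalization $K$: for each
$0<\gamma<1$, some sandwiched map $(\cA_{\gamma,0})_H$ has a
nonmultiplicative minimum output quasi-norm (Appendix~\ref{app:raw}).
We do not decide whether GADCs themselves are exactly additive below
order one half. Theorem~\ref{thm:main}(ii) gives additivity up to a
constant factor.

The main difficulty is the lower bound~\eqref{eq:universal}.
As in~\cite{Audenaert,Fang}, we factor the joint output into a block
matrix and compare it with the norms of its blocks.
The relevant Schatten index is now $p=2\alpha<1$.
In place of the triangular inequality of~\cite{Fang}, we prove that when
the entropy increase is small, the quasi-norm of a block is comparable to
the product of those of its row and column, up to explicit errors
(Theorem~\ref{thm:compression}). The errors determine $\kappa$.
The matching upper bound uses a superposition of two product inputs
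on which the leading noise terms have opposite signs.
It extends to many copies the maximally entangled input of
Hayden and Winter~\cite{HW}.

A bound such as~\eqref{eq:universal} is a nonlinear form of weak
multiplicativity, which Montanaro~\cite{Montanaro} studied for random
channels at orders above one.
The value $1/2$ has appeared as a threshold for \emph{local} additivity
in~\cite{Local}, and R\'enyi additivity for qubit channels is the subject
of the manuscript~\cite{WuRenyi}. We have not been able to consult the text
of these two works. We claim no priority for the threshold value or for the
endpoint lemma in Appendix~\ref{app:half}.
Our contribution is the sharp behaviour of the global minimum over many uses.

\section{Preliminaries}
\label{sec:prelim}

All spaces have finite dimension, and $\log$ has base two.
Except in Appendix~\ref{app:half}, we fix $0<\alpha<1/2$ and write
\begin{align}
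 p=2\alpha,\qquad \tau=\frac1{2-p}\in(1/2,1),
 \qquad\text{so that}\qquad p\tau=2\tau-1,\quad \kappa=2-\tau.
 \label{eq:exponents}
\end{align}
The notation $a\lesssim b$ means $a\leq Cb$ with $C$ depending only on
$\alpha$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\paragraph{The channel and its sandwiches.}
The GADC has Kraus operators
\begin{align}
 E_0&=(1-N)\diag(1,\sqrt{1-\gamma})+N\diag(\sqrt{1-\gamma},1),
 &E_1&=\sqrt{\gamma(1-N)}\,\ketbra01,\nonumber\\
 E_3&=\sqrt{N(1-N)}\,(1-\sqrt{1-\gamma})\diag(1,-1),
 &E_2&=\sqrt{\gamma N}\,\ketbra10.
 \label{eq:kraus}
\end{align}
It maps the population $q$ of $\ket1$ to $\gamma N+(1-\gamma)q$
and multiplies the coherence by $\sqrt{1-\gamma}$.
For a pure input with population $q$, the output has determinant~\cite{Fang}
\begin{align}
 \gamma\big[(1-\gamma)(q-N)^2+N(1-N)\big]\geq\gamma N(1-N).
 \label{eq:det}
\end{align}
Consider maps that act on the populations by a nonnegative $2\times2$ matrix
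$\Pi$ and multiply the coherence by $\sqrt{\det\Pi}$, where $\det\Pi\geq0$.
This class is preserved by positive diagonal sandwiches at the input and
at the output. Its trace-preserving members are exactly the GADCs.
Hence $\cA_{\gamma,N}^H$ is a GADC for diagonal $H>0$.

For a qubit channel $\Phi$, let $\lambda(\Phi)\in[0,1/2]$ be the smallest
eigenvalue of any output. With $\lambda=\lambda(\Phi)$,
\begin{align}
 S_\alpha(\Phi)=\frac{\log[\lambda^\alpha+(1-\lambda)^\alpha]}{1-\alpha}
 \asymp\lambda^\alpha,
 \qquad
 S_\alpha(\Phi)\sim\frac{\lambda^\alpha}{(1-\alpha)\ln2}
 \quad(\lambda\to0).
 \label{eq:onecopy}
\end{align}

\paragraph{Output factors and Schatten quasi-norms.}
Write $\|X\|_s=(\Tr|X|^s)^{1/s}$ for $s>0$.
H\"older's inequality holds for all positive indices, and~\cite{Bhatia}
\begin{align}
 \|X+Y\|_p^p\leq\|X\|_p^p+\|Y\|_p^p.
 \label{eq:triangle}
\end{align}
Concavity of $\Tr A^\alpha$ and homogeneity give
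$\|A+B\|_\alpha\geq\|A\|_\alpha+\|B\|_\alpha$ for $A,B\geq0$.
Applying this first to the block rows of $T=(T_{ij})$, and then within
each row, gives
\begin{align}
 \|T\|_p^2\geq\sum_{i,j}\|T_{ij}\|_p^2.
 \label{eq:minkowski}
\end{align}

By concavity, pure inputs suffice in~\eqref{eq:entropy}.
For a completely positive map $\Phi$ with Kraus operators $E_j$,
its \emph{output factor} $L(u)$ is the matrix with columns $E_ju$.
It is linear in $u$, and
\begin{align}
 \Phi(\ketbra uu)=L(u)L(u)^\dagger,
 \qquad \Tr\Phi(\ketbra uu)^\alpha=\|L(u)\|_p^p.
\end{align}
For a channel, $\|L(u)\|_2=\|u\|$.
A unitary change of column basis only changes the Kraus representation.
For a qubit channel, we take $L(u)$ of size $2\times4$.
If $\Psi$ has output factor $M$, then the output factor of
$\Phi\otimes\Psi$ at $\sum_iu_i\otimes v_i$ is $\sum_iL(u_i)\otimes M(v_i)$.

\section{Regularization of the output R\'enyi entropy}

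The argument has three parts. We first prove the compression inequality.
We then use it to bound the entropy that a qubit channel adds to a partner.
Finally, we construct inputs for $\Phi_\gamma^{\otimes n}$ that attain
this bound up to a constant.

\subsection{Schatten quasi-norm compression}

The next theorem describes matrices that nearly attain equality
in~\eqref{eq:minkowski}.

\begin{theorem}[Quasi-norm compression]
\label{thm:compression}
Let $0<p<1$ and $\tau=1/(2-p)$. Let $T$ be a rectangular matrix with
$\|T\|_p=1$. Suppose that orthogonal projections $P,Q$ and a number
$\delta\geq0$ satisfy
\begin{align}
 \|PT\|_p^2+\|(I-P)T\|_p^2\geq1-\delta,
 \qquad
 \|TQ\|_p^2+\|T(I-Q)\|_p^2\geq1-\delta.
 \label{eq:deficit}
\end{align}
Set $x=\|PT\|_p$, $y=\|TQ\|_p$, and $w=\|PTQ\|_p$. Then
\begin{align}
 w^p&\leq3(xy)^p+2\big[\delta^\tau(xy)^{1-\tau}\big]^p,
 \label{eq:upper-block}\\
 (xy)^p&\leq w^p+\big[\sqrt\delta\,y+\delta^\tau y^{2-2\tau}\big]^p.
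 \label{eq:lower-block}
\end{align}
The second inequality also holds with $x$ and $y$ exchanged.
\end{theorem}

The idea is that $P$ acts on the left singular vectors of $T$ as
$x$ times an isometry, plus a remainder.
The remainder is controlled by $\delta$ in a weighted Frobenius norm
and by $x$ in a weighted $p$-quasi-norm.
Interpolating between these bounds produces the exponent $\tau$.

\begin{proof}
Write $T=U\Sigma V^\dagger$, where $U,V$ are isometries and $\Sigma>0$ is
diagonal. Then $\Tr\Sigma^p=1$.

\emph{Step 1: A scale of weighted quasi-norms.}
For a matrix $Z$ of compatible size and $s>0$, define
\begin{align}
 [Z]_s=\|Z\Sigma^s\|_{p/s}.
\end{align}
Since $\|\Sigma^s\|_{p/s}=1$, H\"older's inequality shows that
$[Z]_s$ is nonincreasing in $s$. It also gives
\begin{align}
 \|Z\Sigma Z'^\dagger\|_p\leq[Z]_s[Z']_{1-s},\qquad0<s<1.
 \label{eq:holder}
\end{align}
If $s=\eta s_0+(1-\eta)s_1$ with $0<\eta<1$, then
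\begin{align}
 [Z]_s\leq[Z]_{s_0}^{\eta}[Z]_{s_1}^{1-\eta}.
 \label{eq:interpolation}
\end{align}
Indeed, the three-lines theorem gives
$\|Z\Sigma^s\|_\infty\leq
\|Z\Sigma^{s_0}\|_\infty^\eta\|Z\Sigma^{s_1}\|_\infty^{1-\eta}$.
Apply this to all exterior powers.
The singular values $\sigma_j(Z\Sigma^s)$ are then weakly log-majorized by
$\sigma_j(Z\Sigma^{s_0})^\eta\sigma_j(Z\Sigma^{s_1})^{1-\eta}$.
Summing the powers of order $p/s$ and using the scalar H\"older inequality
proves~\eqref{eq:interpolation}.

\emph{Step 2: Extraction of an isometry.}
We have $x=[PU]_1$ and $[PU]_{p/2}^2+[(I-P)U]_{p/2}^2=1$.
Monotonicity in $s$ and~\eqref{eq:deficit} give
\begin{align}
 [PU]_{p/2}^2\leq1-[(I-P)U]_1^2\leq x^2+\delta.
\end{align}
Take a polar decomposition $PU\Sigma^p=W|PU\Sigma^p|$.
This matrix has at least as many rows as columns, so $W$ can be chosen
to be an isometry. Since $p<1$,
\begin{align}
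 \Tr(W^\dagger PU\Sigma^p)=[PU]_p\geq[PU]_1=x.
\end{align}
Put $R=PU-xW$. Expanding the Frobenius norm and
applying~\eqref{eq:triangle}, respectively, we obtain
\begin{align}
 [R]_{p/2}^2\leq(x^2+\delta)-2x^2+x^2=\delta,
 \qquad [R]_1^p\leq2x^p.
 \label{eq:remainder}
\end{align}
The same argument for $T^\dagger$ gives $QV=yW'+R'$ with $W'$ an isometry,
and
\begin{align}
 [QV]_{p/2}^2\leq y^2+\delta,\qquad
 [R']_{p/2}^2\leq\delta,\qquad[R']_1^p\leq2y^p.
 \label{eq:remainder2}
\end{align}

\emph{Step 3: Block estimates.}
Decompose
\begin{align}
 PTQ=xW\Sigma(QV)^\dagger+R\Sigma(QV)^\dagger.
 \label{eq:split}
\end{align}
The first term has $p$-quasi-norm exactly $xy$. For the second,
\begin{align}
 \|R\Sigma(QV)^\dagger\|_p^p
 &\overset{\mathrm{(a)}}{\leq}
 y^p[R]_1^p+\big([R]_{1/2}[R']_{1/2}\big)^p\nonumber\\
 &\overset{\mathrm{(b)}}{\leq}
 2(xy)^p+4^{1-\tau}\big[\delta^\tau(xy)^{1-\tau}\big]^p.
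\end{align}
Step~(a) substitutes $QV=yW'+R'$ and uses~\eqref{eq:triangle}
and~\eqref{eq:holder}.
Step~(b) uses~\eqref{eq:interpolation} with $1/2=\tau p/2+(1-\tau)$,
followed by~\eqref{eq:remainder} and~\eqref{eq:remainder2}.
As $4^{1-\tau}\leq2$, this proves~\eqref{eq:upper-block}.

Alternatively, use~\eqref{eq:holder} at $s=p/2$, and
use~\eqref{eq:interpolation} with $1-p/2=(2\tau-1)p/2+(2-2\tau)$. Then
\begin{align}
 \|R\Sigma(QV)^\dagger\|_p
 \leq\sqrt\delta\,(y^2+\delta)^{\tau-1/2}y^{2-2\tau}
 \leq\sqrt\delta\,y+\delta^\tau y^{2-2\tau}.
\end{align}
Together with~\eqref{eq:split} and~\eqref{eq:triangle}, this
proves~\eqref{eq:lower-block}. Taking adjoints exchanges $x$ and $y$.
\end{proof}

We record the form of~\eqref{eq:lower-block} that will be used.
Put $\eps=\delta^{1/p}$, so that $\delta^\tau=\eps^{2\tau-1}$.
If $x\geq x_0>0$, then
$x_0y\leq3^{1/p}\max\{w,\sqrt\delta\,y,\eps^{2\tau-1}y^{2-2\tau}\}$.
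When $y>0$ and $3^{1/p}\sqrt\delta<x_0$, the middle entry cannot be
the maximum. Therefore, for $\delta$ below this threshold,
\begin{align}
 x\geq x_0\quad\Longrightarrow\quad y\leq C(p,x_0)\,(w+\eps),
 \label{eq:heavy}
\end{align}
and likewise with $x$ and $y$ exchanged.

\subsection{Lower bounds with an arbitrary partner}

We show that a small entropy increase forces $\Phi$ to have an almost
pure output. For a GADC, a zero block of the output factor gives this
directly. For a general qubit channel, we test two inputs and combine
the resulting estimates.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Let $L$ and $M$ be the output factors of $\Phi$ and $\Psi$, and let
$E_j$ be the Kraus operators of $\Phi$.

\emph{Step 1: The entropy increase as a compression deficit.}
Let $\widetilde T$ be the output factor of $\Phi\otimes\Psi$ at a
minimizing unit vector $\psi$. Define
\begin{align}
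 m=\min_{\|v\|=1}\|M(v)\|_p,\qquad
 T=\frac{\widetilde T}{\|\widetilde T\|_p},\qquad
 1-\delta=\frac{m^2}{\|\widetilde T\|_p^2}.
\end{align}
The blocks of $\widetilde T$ are $M(v_{ij})$, where
$v_{ij}=(\bra iE_j\otimes I)\psi$. Call $\|v_{ij}\|^2$ the \emph{weight}
of the block. The weights sum to one.
By~\eqref{eq:minkowski}, the submatrix on any set $\mathcal I$ of block rows
and any set $\mathcal J$ of block columns satisfies
\begin{align}
 \|T_{\mathcal I\times\mathcal J}\|_p^2
 \geq(1-\delta)\sum_{i\in\mathcal I,\,j\in\mathcal J}\|v_{ij}\|^2.
 \label{eq:weights}
\end{align}
Hence $\delta\geq0$, and~\eqref{eq:deficit} holds for every choice of
block rows and block columns. This is true in all orthonormal row and
column bases for $L$. Moreover,
\begin{align}
 S_\alpha(\Phi\otimes\Psi)-S_\alpha(\Psi)
 =-\frac{\alpha}{1-\alpha}\log(1-\delta)\gtrsim\delta.
\end{align}
Put $r=\sqrt{\lambda(\Phi)}\leq1$ and $\eps=\delta^{1/p}$.
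In view of~\eqref{eq:onecopy}, it suffices to prove $r^\kappa\lesssim\eps$
for~(i), and $r\lesssim\eps$ for~(ii).
Both are immediate if $\delta$ exceeds a positive constant depending on
$\alpha$. We may therefore assume that $\delta\leq1/2$ and that $\delta$
is small enough for each use of~\eqref{eq:heavy} below.
The bounds on $S_\alpha^\infty$ will follow by induction,
taking $\Psi=\Phi^{\otimes n}$.

\emph{Step 2: Diagonal sandwiches.}
Here $\Phi$ is a GADC, which we again denote by $\cA_{\gamma,N}$.
Exchanging $\ket0$ and $\ket1$ if necessary, assume $N\leq1/2$.
Use the Kraus operators~\eqref{eq:kraus}, and let $q$ be the population
of $\ket1$ in the qubit marginal of $\psi$.

If $q\leq1/2$, consider row $0$ and the column of $E_2$.
Their weights are at least $1/2$ and $\gamma N/2$, respectively.
If $q>1/2$, consider row $1$ and the column of $E_1$.
Their weights are $\gamma N+(1-\gamma)q$ and $\gamma(1-N)q$.
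In either case, both weights are at least $\gamma N/2$, one is at least
$1/8$, and the row and column meet in a zero block.
Equations~\eqref{eq:weights} and~\eqref{eq:heavy} give
$\sqrt{\gamma N}\lesssim\eps$.
The input $\ket0$ shows that $\lambda(\Phi)\leq\gamma N$, which proves~(ii).

\emph{Step 3: A scalar model for a general qubit channel.}
Since $\Phi$ has a qubit input, all blocks of $T$ lie in a
two-dimensional space $\mathcal X$ of matrices, and
$T\in L(\mathbb C^2)\otimes\mathcal X$.
If necessary, append a zero Kraus operator to $\Psi$ so that $\mathcal X$
can be taken to have dimension exactly two.
Following the proof of Auerbach's lemma, choose $X_0,X_1$ in the
$p$-unit ball of $\mathcal X$ that maximize the modulus of a fixed nonzero
alternating form on $\mathcal X$.
Cramer's rule and~\eqref{eq:triangle} give
\begin{align}
 \max\{|s_0|,|s_1|\}\leq\|s_0X_0+s_1X_1\|_p\leq2^{1/p}\max\{|s_0|,|s_1|\}.
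\end{align}
Write $T=L_0\otimes X_0+L_1\otimes X_1$ with $L_0,L_1\in L(\mathbb C^2)$.
There are only eight blocks, so all projections $P$ on $\mathbb C^2$ and
$Q$ on $\mathbb C^4$ satisfy
\begin{align}
 \|(P\otimes I)T(Q\otimes I)\|_p
 \asymp\big(\|PL_0Q\|_2^2+\|PL_1Q\|_2^2\big)^{1/2}.
 \label{eq:model}
\end{align}

The right-hand side is invariant under unitary mixing of the pair
$(L_0,L_1)$. Choose this mixing, together with the row and column bases,
to maximize the modulus of $a=(L_0)_{00}$. Then $|a|\asymp1$.
Maximality forces $(L_1)_{00}=0$, and it forces the other entries in
row $0$ and column $0$ of $L_0$ to vanish.
After a further rotation of the last three columns,
\begin{align}
 L_0+zL_1=\begin{pmatrix}a&bz&0\\cz&d_0+d_1z&e_0+e_1z\end{pmatrix},
 \label{eq:pencil}
\end{align}
where $e_0,e_1$ are row vectors of length two.
Set $d=|d_0|+|d_1|$, $e=\|e_0\|+\|e_1\|$, and $\beta=|bc|$.

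By~\eqref{eq:model}, block row $0$ and block column $0$ of $T$ have
quasi-norm $\gtrsim1$.
Apply~\eqref{eq:heavy} to row $0$ with the last two columns,
to row $0$ with column $1$, and to column $0$ with row $1$.
This gives, in turn,
\begin{align}
 e\lesssim\eps,\qquad d\lesssim|b|+\eps,\qquad d\lesssim|c|+\eps.
 \label{eq:three}
\end{align}

\emph{Step 4: Two test inputs.}
For every $z\in\mathbb C$, the matrix~\eqref{eq:pencil} is the output
factor of a vector of norm at least $|a|$.
Its second singular value is therefore at least $r|a|$.
Subtracting the rank-one matrix with the same row $0$ and column $0$
shows that
\begin{align}
 r\lesssim\Big|d_0+d_1z-\frac{bc}{a}z^2\Big|+e(1+|z|).
 \label{eq:test}
\end{align}
The choice $z=0$ gives $r\lesssim d+\eps$.
If $d\leq C_1\eps$, then $r^\kappa\leq r\lesssim\eps$, as required.
Choose $C_1=C_1(\alpha)$ so large that in the opposite case
\eqref{eq:three} implies
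\begin{align}
 r\lesssim d,\qquad e\lesssim d\lesssim\min\{|b|,|c|\},\qquad\beta>0.
 \label{eq:case}
\end{align}
Block row $1$ and block column $1$ then have quasi-norms
$\asymp|c|$ and $\asymp|b|$. Their common block has quasi-norm $\asymp d$.
Hence~\eqref{eq:upper-block} gives
\begin{align}
 d\lesssim\beta+\delta^\tau\beta^{1-\tau}.
 \label{eq:dbound}
\end{align}

The roots of the quadratic in~\eqref{eq:test} have a product of modulus
$|ad_0|/\beta$. Taking $z$ to be the smaller root yields
\begin{align}
 r\lesssim\eps\big(1+\sqrt{d/\beta}\big).
 \label{eq:root}
\end{align}
If $d\leq C_2\beta$, we again have $r\lesssim\eps$.
Choose $C_2=C_2(\alpha)\geq1$ so large that in the opposite case
\eqref{eq:dbound} implies $d\lesssim\delta^\tau\beta^{1-\tau}$. Then
\begin{align}
 r^\kappa=r^\tau(r^2)^{1-\tau}
 \overset{\mathrm{(a)}}{\lesssim}d^\tau\Big(\frac{\eps^2d}{\beta}\Big)^{1-\tau}
 =\eps^{2-2\tau}\frac{d}{\beta^{1-\tau}}
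 \overset{\mathrm{(b)}}{\lesssim}\eps^{2-2\tau}\delta^\tau=\eps.
\end{align}
Step~(a) combines the two test inputs through~\eqref{eq:case}
and~\eqref{eq:root}. Step~(b) is the preceding bound on $d$.
The first and last equalities use~\eqref{eq:exponents}. This proves~(i).
\end{proof}

\subsection{Entangled inputs for non-diagonal sandwiches}

We now turn to the channels~\eqref{eq:family}.
Here the constants in $O(\cdot)$ may depend on $\alpha$, $N$, and $\theta$.
They do not depend on $n$ unless $n$ is declared fixed.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Since $K$ is invertible, the outputs of $\Phi_\gamma^{\otimes n}$ on pure
states are the normalized outputs of $(\cA_{\gamma,N})_H^{\otimes n}$
on pure states. We have $H\leq I$ and $\det H^2=\gamma$.
Thus~\eqref{eq:det} gives
\begin{align}
 \lambda(\Phi_\gamma)\geq\gamma^2N(1-N).
 \label{eq:lambda}
\end{align}

\emph{Step 1: Two inputs with opposite noise terms.}
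Let $L(\phi)$ be the output factor of $(\cA_{\gamma,N})_H$, with columns
$HE_j\phi$ from~\eqref{eq:kraus} and rows in the basis $f_0,f_1$.
Take a fixed vector $\phi=f_0+zf_1$, whose computational coordinates are
$\phi_0=\cos\theta-z\sin\theta$ and $\phi_1=\sin\theta+z\cos\theta$.
Since $E_0=I+O(\gamma)$ and $E_3=O(\gamma)$, row $0$ of $L(\phi)$ is
\begin{align}
 v^\tp=\big(1+O(\gamma),\ \sqrt{\gamma(1-N)}\,\phi_1\cos\theta,\
 \sqrt{\gamma N}\,\phi_0\sin\theta,\ O(\gamma)\big).
 \label{eq:row}
\end{align}
Put $u=(1,\sqrt\gamma\,z)^\tp$.
The identity $\bra{f_1}-z\bra{f_0}=-\phi_1\bra0+\phi_0\bra1$ gives
\begin{align}
 L(\phi)=uv^\tp+\gamma
 \begin{pmatrix}0&0&0&0\\0&-\sqrt{1-N}\,\phi_1^2&\sqrt N\,\phi_0^2&0\end{pmatrix}
 +O(\gamma^{3/2}).
\end{align}
Because $0<\theta<\pi/2$, we may choose
\begin{align}
 \phi^\pm=\frac{1\pm i}{2\cos\theta}\ket0+\frac{1\mp i}{2\sin\theta}\ket1.
 \label{eq:inputs}
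\end{align}
This is where non-diagonality enters.
Both vectors satisfy $\langle f_0|\phi^\pm\rangle=1$, and their squared
coordinates have opposite signs. Therefore
\begin{align}
 L_\pm:=L(\phi^\pm)=u_\pm v_\pm^\tp\pm\gamma F+G_\pm,
 \qquad G_\pm=O(\gamma^{3/2}),
 \label{eq:opposite}
\end{align}
with $F$ independent of $\gamma$.
In particular, $\|L_+\|_2\to1$ and $L_+$ lies within $O(\gamma)$ of a rank-one
matrix. Thus $\lambda(\Phi_\gamma)=O(\gamma^2)$.
With~\eqref{eq:lambda} and~\eqref{eq:onecopy}, this proves the first
estimate in~\eqref{eq:scaling}.

\emph{Step 2: Cancellation in a superposition.}
Let $\gamma$ be small and $1\leq n\leq\gamma^{-p}$.
The input $\frac12[(\phi^+)^{\otimes n}+(\phi^-)^{\otimes n}]$ has
output factor
\begin{align}
 T_n=\tfrac12\big(L_+^{\otimes n}+L_-^{\otimes n}\big).
\end{align}
For $k\leq n$, write $u_\pm^{\otimes k}=a_k\pm a_k'$ and
$v_\pm^{\otimes k}=b_k\pm b_k'$.
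All inner products among $u_+,u_-$, and all those among $v_+,v_-$,
equal $1+O(\gamma)$. Hence
\begin{align}
 \|a_k\|,\|b_k\|=1+O(n\gamma),\qquad
 \|a_k'\|,\|b_k'\|=O(\sqrt{n\gamma}).
 \label{eq:parity}
\end{align}
Expand $T_n$ using~\eqref{eq:opposite}, and group the terms by the positions
that carry $F$ or $G_\pm$.
By~\eqref{eq:triangle}, their contributions to $\|T_n\|_p^p$ can be
bounded separately.
\begin{itemize}
\item The term with no such position is $a_nb_n^\tp+a_n'b_n'^\tp$.
It contributes at most $1+O(n\gamma)+(\|a_n'\|\|b_n'\|)^p$.
\item A term with one $F$ and no $G_\pm$ equals, up to the order of the
tensor factors,
\[
 \gamma F\otimes\big(a_{n-1}b_{n-1}'^\tp+a_{n-1}'b_{n-1}^\tp\big).
\]
The opposite signs have removed the leading part $a_{n-1}b_{n-1}^\tp$.
These $n$ terms contribute $O(n\gamma^p(n\gamma)^{p/2})$.
\item The terms with one $G_\pm$ and no $F$ contribute $O(n\gamma^{3p/2})$,
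which the preceding estimate absorbs.
\item The remaining terms contribute at most
$O(1)\sum_{j\geq2}\binom nj(C\gamma^p)^j=O(n^2\gamma^{2p})$.
\end{itemize}
The upper-left entry of $T_n$ is $1+O(n\gamma)$, so
$\|T_n\|_2\geq1-O(n\gamma)$.
The normalized output $\rho_n=T_nT_n^\dagger/\|T_n\|_2^2$ therefore satisfies
\begin{align}
 \Tr\rho_n^\alpha\leq1+\big(\|a_n'\|\|b_n'\|\big)^p
 +O\big(n\gamma+n\gamma^p(n\gamma)^{p/2}+n^2\gamma^{2p}\big).
 \label{eq:master}
\end{align}

\emph{Step 3: Choice of block length.}
Use~\eqref{eq:parity} and $n\gamma\leq(n\gamma)^p$ in~\eqref{eq:master}.
By~\eqref{eq:entropy},
\begin{align}
 S_\alpha^\infty(\Phi_\gamma)
 \leq O(\gamma^p)\big[n^{p-1}+(n\gamma)^{p/2}+n\gamma^p\big].
\end{align}
Take $n=\lfloor\gamma^{-p\tau}\rfloor$, which is at most $\gamma^{-p}$.
Each term in the bracket then has order $\gamma^{p(1-\tau)}$.
Thus $S_\alpha^\infty(\Phi_\gamma)=O(\gamma^{p\kappa})$.
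Part~(i) supplies the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix $n$, and let $N=1/2$ and $\theta=\pi/4$.
Then $\phi^\pm=(e^{\pm i\pi/4},e^{\mp i\pi/4})^\tp=f_0\mp if_1$.
Expanding the tensor powers of $u_\pm$ and of~\eqref{eq:row} to first order in
$\sqrt\gamma$ gives
\begin{align}
 \|a_n'\|=\sqrt{n\gamma}+O(\gamma),\qquad
 \|b_n'\|=\tfrac12\sqrt{n\gamma}+O(\gamma).
\end{align}
By~\eqref{eq:master}, $\Tr\rho_n^\alpha\leq1+(1+o(1))(n\gamma/2)^p$.
By~\eqref{eq:lambda}, $\lambda(\Phi_\gamma)^\alpha\geq(\gamma/2)^p$.
Together with~\eqref{eq:onecopy}, these bounds show that the upper limit
in~\eqref{eq:fixed} is at most $n^{p}$.

For the converse, take any sequence of qubit channels with
$0<\lambda=\lambda(\Phi)\to0$.
Let $\omega_1\geq\omega_2\geq\cdots$ be the eigenvalues of a minimizing
output of $\Phi^{\otimes n}$.
Lemma~\ref{lem:half} in Appendix~\ref{app:half} gives
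\begin{align}
 \sum_{j\geq2}\sqrt{\omega_j}
 \geq\big(\sqrt{1-\lambda}+\sqrt\lambda\big)^n-1\geq n(\sqrt\lambda-\lambda).
\end{align}
Since $p<1$, the sum $h=\sum_{j\geq2}\omega_j^\alpha$ is at least
$n^p(\sqrt\lambda-\lambda)^p$.
Also $S_\alpha(\Phi^{\otimes n})\leq nS_\alpha(\Phi)\to0$, so
$\omega_1\to1$ and $h\to0$.
Finally, $\omega_1^\alpha\geq\omega_1\geq1-h^{1/\alpha}$. Hence
\begin{align}
 \sum_j\omega_j^\alpha\geq1+h-h^{1/\alpha}\geq1+(1-o(1))\,n^p\lambda^\alpha.
\end{align}
Comparison with~\eqref{eq:onecopy} proves the general lower bound,
and with it~\eqref{eq:fixed}.
\end{proof}

\begin{example}[Two uses]
\label{ex:bell}
For $N=1/2$, $\theta=\pi/4$, and $n=2$, the superposition above is
proportional to $\ket{01}+\ket{10}$.
The channel $\cA_{\gamma,1/2}^{\otimes2}$ maps it to a Bell-diagonal state.
The Bell vector with eigenvalues $s,s'\in\{\pm1\}$ for
$\sigma_x\otimes\sigma_x$ and $\sigma_y\otimes\sigma_y$ has weight
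$[1+s(1-\gamma)][1+s'(1-\gamma)]/4$.
After the sandwich $H\otimes H$, the output is, in a suitable basis,
proportional to
\begin{align}
 \begin{pmatrix}1&-\gamma(1-\gamma)\\-\gamma(1-\gamma)&\gamma^2\end{pmatrix}
 \oplus\diag\Big(\gamma^2,\frac{\gamma^3}{2-\gamma}\Big).
\end{align}
Its normalized eigenvalues are at most $1$, $2\gamma^3$, $\gamma^2$,
and $\gamma^3$. Take $\alpha=1/4$ and $\gamma=2^{-11}$. Then
\[
 \Tr\rho_2^{1/4}\leq1+2^{-8}+2^{-11/2}+2^{-33/4}<1.0293.
\]
By~\eqref{eq:lambda}, every product input gives at least
$(1-2^{-24}+2^{-6})^2>1.0314$.
Thus $S_{1/4}(\Phi_\gamma^{\otimes2})<2S_{1/4}(\Phi_\gamma)$.
\end{example}

\appendix
\section{Additivity at order one half}
\label{app:half}

The converse in Theorem~\ref{thm:fixed} uses the endpoint $\alpha=1/2$.
We follow the scheme of~\cite{Fang} and decompose the output into terms
with triangular factors. The decomposition is that of Ruskai, Szarek,
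and Werner~\cite{RSW}.

\begin{lemma}[Order one half]
\label{lem:half}
For every qubit channel $\Phi$ and every finite-dimensional channel $\Psi$,
$S_{1/2}(\Phi\otimes\Psi)=S_{1/2}(\Phi)+S_{1/2}(\Psi)$.
\end{lemma}

\begin{proof}
We first show that blocks $B_1,B_2,B_3$ of a common size satisfy
\begin{align}
 \left\|\begin{pmatrix}B_1&0\\B_2&B_3\end{pmatrix}\right\|_1^2
 \geq(\|B_1\|_1+\|B_3\|_1)^2+\|B_2\|_1^2.
 \label{eq:trace-norm}
\end{align}
Pad the blocks to be square, and write $B_k=U_k|B_k|$ with $U_k$ unitary.
For real $t$, the matrix
\[
 \begin{pmatrix}U_1\cos t&-U_1U_2^\dagger U_3\sin t\\
 U_2\sin t&U_3\cos t\end{pmatrix}
\]
is unitary. Its Hilbert--Schmidt pairing with the block matrix is
$(\|B_1\|_1+\|B_3\|_1)\cos t+\|B_2\|_1\sin t$.
Maximizing over $t$ proves~\eqref{eq:trace-norm}.

Let $\psi=\sum_{i=0}^1\ket i\otimes v_i$ be a unit input in Schmidt form.
Thus $v_0\perp v_1$, and the numbers $q_i=\|v_i\|^2$ sum to one.
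In this basis, the Choi matrix of $\Phi$ has diagonal blocks
$\omega_i=\Phi(\ketbra ii)$. Its off-diagonal block is
$\sqrt{\omega_0}\,C\sqrt{\omega_1}$ for a contraction $C$.
Writing $C$ as the mean of two unitaries expresses $\Phi$ as the mean of
two completely positive maps. Each has at most two Kraus operators
and sends $\ketbra ii$ to $\omega_i$.

Consider one of these maps, $\Phi'$.
Some nontrivial linear combination of its two Kraus operators is singular.
In suitable row and column bases, its output factor is therefore
$\left(\begin{smallmatrix}\ell_1&0\\\ell_2&\ell_3\end{smallmatrix}\right)$
for linear functionals $\ell_k$. Put $\ell_{ki}=\ell_k(\ket i)$. Then
$\|\omega_i\|_{1/2}=\sum_k|\ell_{ki}|^2+2|\ell_{1i}\ell_{3i}|$.

Let $M$ be the output factor of $\Psi$, and set $\mu=2^{S_{1/2}(\Psi)}$.
The joint factor is triangular, with blocks $B_k=M(\sum_i\ell_{ki}v_i)$.
They satisfy $\|B_k\|_1^2\geq\mu\sum_iq_i|\ell_{ki}|^2$.
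By~\eqref{eq:trace-norm} and the Cauchy--Schwarz inequality,
\begin{align}
 \|(\Phi'\otimes\Psi)(\ketbra\psi\psi)\|_{1/2}
 \geq\mu\sum_iq_i\|\omega_i\|_{1/2}\geq\mu\,2^{S_{1/2}(\Phi)}.
\end{align}
Concavity of $\|\cdot\|_{1/2}$ on positive matrices transfers this bound
to $\Phi$. A product of minimizers attains it.
\end{proof}

\section{Sandwiched maps without input normalization}
\label{app:raw}

For $0<\alpha<1$, the counterpart of the maximum output norm of a completely
positive map $\Lambda$ is $\mu_\alpha(\Lambda)=\min_\rho\|\Lambda(\rho)\|_\alpha$,
where $\rho$ ranges over states.

\begin{proposition}[Nonmultiplicative sandwiches]
For every $0<\gamma<1$ and $0<\alpha<1/2$, there is a non-diagonal $H>0$
such that $\Lambda=(\cA_{\gamma,0})_H$ satisfies
$\mu_\alpha(\Lambda\otimes\Lambda)<\mu_\alpha(\Lambda)^2$.
\end{proposition}

\begin{proof}
Let $\zeta\to0^+$ and $\xi=\zeta^{3/p-1}$.
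Then $\xi\leq\zeta^2$ and $(\zeta\xi)^p=\zeta^3$. Set
\begin{align}
 G=\begin{pmatrix}1&0\\-\zeta&(\zeta/\xi)\sqrt{\gamma/(1-\gamma)}\end{pmatrix},
 \qquad H=|G|,\qquad
 \phi(x,w)=x\ket0+\frac{\xi(x+w)}{\sqrt\gamma}\ket1.
\end{align}
Every input vector has the form $\phi(x,w)$.
Up to a fixed output unitary, its output factor under $\Lambda$ is
\begin{align}
 L(x,w)=\begin{pmatrix}x&\xi(x+w)\\\zeta w&-\zeta\xi(x+w)\end{pmatrix},
 \qquad\det L(x,w)=-\zeta\xi(x+w)^2.
\end{align}

By scaling and density, the one-copy infimum may be taken over $x=1$.
The first column gives
\begin{align}
 \frac{\|L(1,w)\|_p^2}{\|\phi(1,w)\|^2}
 \geq\frac{1+\zeta^2|w|^2}{1+2\zeta^4(1+|w|^2)/\gamma}.
\end{align}
For small $\zeta$, the right-hand side increases with $|w|$.
For $|w|\geq\zeta^{1/3}$, it is therefore at least $1+(1-o(1))\zeta^{8/3}$.
For $|w|\leq\zeta^{1/3}$, we have, uniformly in $w$,
\[
 \|\phi(1,w)\|=1+O(\zeta^4),\qquad 1\leq\sigma_1=1+o(1),\qquad
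 \sigma_2=(1+o(1))\zeta\xi,
\]
where $\sigma_1\geq\sigma_2$ are the singular values of $L(1,w)$.
Combining the two ranges gives
\begin{align}
 \mu_\alpha(\Lambda)^\alpha\geq1+(1-o(1))\zeta^3.
 \label{eq:raw-one}
\end{align}

The input $\phi(1,0)^{\otimes2}-\phi(0,1)^{\otimes2}$ has norm at least one.
Direct multiplication shows that its output factor is
\begin{align}
 L(1,0)^{\otimes2}-L(0,1)^{\otimes2}
 =(1,0,0,-\zeta^2)^\tp(1,\xi,\xi,0)
 +(0,-\zeta,-\zeta,2\zeta^2)^\tp(0,\xi,\xi,0).
\end{align}
By~\eqref{eq:triangle},
$\mu_\alpha(\Lambda\otimes\Lambda)^\alpha\leq1+(2^p+o(1))\zeta^3$.
Since $2^p<2$, this is smaller than the square of the lower
bound~\eqref{eq:raw-one} for all sufficiently small $\zeta$.
\end{proof}

\end{document}
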